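# Steiner Trees in Quasi-Bipartite Graphs: A Performance Ratio of 1.184

Claude

*Autonomous unpublished manuscript*

## Abstract

Gröpl, Hougardy, Nierhoff and Prömel showed in 2002 that shortest Steiner trees in uniformly quasi-bipartite graphs can be approximated within $73/60>1.216$. This ratio was later extended to all quasi-bipartite graphs, and to our knowledge it is still the best published one for either class. We give a deterministic polynomial time algorithm with performance ratio $1.184$ for all quasi-bipartite graphs with nonnegative edge lengths. It is a local search with a parameter $K$. Its running time on $n$ vertices is $n^{O(K^3)}$, and its performance ratio lies between $1.1839$ and $1.1839+4/K$. The analysis uses a parity argument to find exchanges that remove several full components at once and preserve connectivity.

**Keywords:** Approximation algorithms, local search, matroid exchange, Steiner tree problem in graphs.

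## 1 Introduction

An instance of the Steiner tree problem consists of a connected graph $G=(V,E)$ with nonnegative rational edge lengths and a set $R\subseteq V$ of *terminals*. The task is to connect the terminals by a subgraph of minimum total length. The instance is *quasi-bipartite* if no edge joins two non-terminals. It is *uniformly quasi-bipartite* if, in addition, edges that meet in a non-terminal have equal length.

For general graphs, Byrka, Grandoni, Rothvoß and Sanità [1] obtained the performance ratio $\ln 4+\varepsilon$, and Traub and Zenklusen [15] reached the same ratio by local search. Two recent papers go below $\ln 4$ [10, 12]. The better bound is $1.288$, by Li, Zeng, Zhang and Zhang [12]. Chlebík and Chlebíková [3] showed that it is NP-hard to achieve a ratio below $96/95$ in general, or below $128/127$ in quasi-bipartite graphs.

For quasi-bipartite instances, Rajagopalan and Vazirani [13] gave the ratio $3/2+\varepsilon$, and Robins and Zelikovsky [14] gave $1.279$. Gröpl, Hougardy, Nierhoff and Prömel [8] proved that a greedy algorithm has ratio exactly $73/60$ in the uniform case. Chakrabarty, Könemann and Pritchard [2] showed that this also holds relative to the hypergraphic relaxation. The uniformity assumption was removed in [1], up to an additive $\varepsilon$, and by Goemans, Olver, Rothvoß and Zenklusen [6]. In each case $73/60$ arises as $\max_k (k+H(k))/(k+1)$, where $H(k)$ is the $k$-th harmonic number.

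We show that the ratio $1.184$ can be achieved deterministically in polynomial time on all quasi-bipartite instances. This improves the main theorem of [8] as well as the approximation ratios of [1, 6] for this class. A uniformly quasi-bipartite instance shows that our analysis is tight in the limit. The degree of the polynomial running time is very large.

Our algorithm builds on two earlier ideas. From Traub and Zenklusen [15] we take the local search that represents a solution by a tree on the terminals and minimizes a potential instead of the length. From the work of Gupta, Lee and Li [9] on weighted set cover we take the idea of using coefficients below the harmonic ones, and of paying for this with moves that add several sets in order to remove one set completely.

In set cover, the union of two feasible exchanges is feasible. For spanning trees it need not be, a difficulty familiar from matroid matching [11]. Our contribution is an exchange argument that handles this and also shares one added component among several removed ones. It refines the Laplace expansion that underlies the classical partition exchange property of matroid bases [7].

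## 2 Algorithm `Local-Stars`

We assume $\#R\geqslant 2$ and subdivide every edge between terminals into two halves, so that $G$ is bipartite. Throughout, functions on edges or stars are extended to sets by summation.

A *star* $t$ consists of a non-terminal and edges from it to terminals $r_0,\dots,r_m$, where $m\geqslant1$. The edge to $r_0$ is a shortest of these. We write $m(t):=m$ for the *rank* of $t$, $w(t)$ for the length of the edge to $r_0$, and $|t|$ for the total length. The *links* of $t$ are the artificial edges $r_0r_1,\dots,r_0r_m$. To *delete* the link $r_0r_i$ means to remove $r_i$ from the star. A star without links disappears.

Fix an integer $K\geqslant4$. A *solution* is a collection of stars of rank at most $K$ whose links form a spanning tree on $R$. Its stars may share vertices and edges of $G$. Their union connects $R$, and its length is at most the sum of their lengths.

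Define a decreasing sequence by
$$\delta_1=1,\quad \delta_2=0.432,\quad \delta_3=0.2812,\quad \delta_4=0.2063,\quad \delta_5=0.162,\quad \delta_m=\frac{0.8}{m}\ \ (m\geqslant6),$$
and let $f(m):=\delta_1+\dots+\delta_m$. The *potential* of a star is
$$\Phi(t):=|t|+\big(f(m(t))-1\big)\,w(t).$$
Deleting a link never increases the potential.

A *move* adds at most $K^2$ stars of rank at most $K$ to a solution and then deletes links, old or new, so that a solution results. The algorithm is given in Figure 1.

```
Input  a quasi-bipartite instance
T ← a shortest solution with stars of rank 1 only
η ← Φ(T) / (K · #R)
While some move decreases Φ(T) by more than η:
      Apply such a move to T
Output  the union of the stars of T
```

Figure 1: Algorithm `Local-Stars`.

## 3 Performance Analysis

With $\delta_m=1/m$, the savings in potential from deleting single links would add up to the length of the solution. This leads to the ratio $73/60$. Our smaller coefficients make it cheaper to add optimal stars, but they leave a deficit in this sum. We recover the deficit from the extra saving that occurs when several links of one star are deleted together.

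**Theorem 3.1**
*For every $K\geqslant4$,* `Local-Stars` *has performance ratio at most $1.1839+4/K$ in quasi-bipartite graphs. In particular, $K=40000$ gives the ratio $1.184$.*

The proof takes up the rest of this section.

**Prices and bonuses.** Let $ALG$ be the final solution, $A$ its set of links, and $A(t)$ the set of links of $t\in ALG$. The *price* $d(a)$ of a link $a=r_0r_i$ of $t$ is the length of the edge to $r_i$ plus $\delta_{m(t)}w(t)$. Put $h_m:=\frac{25}{3}(1-m\delta_m)$. Then
$$|ALG|=d(A)+\frac{3}{25}\,W,\qquad\text{where}\quad W:=\sum_{t\in ALG}h_{m(t)}\,w(t).\tag{1}$$
For $0\leqslant c\leqslant m$ let
$$\beta(m,c):=\sum_{j=c+1}^m(\delta_j-\delta_m),\qquad \beta_m:=\beta(m,0)=f(m)-m\delta_m .$$
The *bonus* of a set $F\subseteq A$ is
$$\operatorname{bon}(F):=\sum_{t\in ALG}\beta\big(m(t),\#(A(t)\setminus F)\big)\,w(t).$$
Deleting $F$ decreases the potential by exactly $d(F)+\operatorname{bon}(F)$. The bonus is monotone in $F$, and it is additive over sets that meet no common star.

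We need two properties of the coefficients:
$$h_m\leqslant\Big(1+\frac1{m-1}\Big)\beta_m\qquad(m\geqslant2),\tag{2}$$
$$h_m\leqslant\beta(m,c)+\frac{(c+1)(1+\delta_m)}2\qquad(0\leqslant c<m).\tag{3}$$
For $m=1$ we have $h_1=\beta_1=0$. For $m\geqslant2$ we claim that
$$h_m-\beta_m\leqslant\min\Big\{\frac{\beta_m}{m-1},\ \frac{1+\delta_m}2,\ 2\delta_m\Big\}.$$
If $m\geqslant9$, the left side is negative, because $h_m=5/3$ and $\beta_m\geqslant f(9)-0.8>1.7$. The other cases are listed below, rounded to four decimals.

| $m$ | $f(m)$ | $\beta_m$ | $h_m-\beta_m$ | $\beta_m/(m-1)$ | $\min\{(1+\delta_m)/2,\,2\delta_m\}$ |
|---|---|---|---|---|---|
| 2 | 1.4320 | 0.5680 | 0.5653 | 0.5680 | 0.7160 |
| 3 | 1.7132 | 0.8696 | 0.4337 | 0.4348 | 0.5624 |
| 4 | 1.9195 | 1.0943 | 0.3624 | 0.3648 | 0.4126 |
| 5 | 2.0815 | 1.2715 | 0.3118 | 0.3179 | 0.3240 |
| 6 | 2.2148 | 1.4148 | 0.2518 | 0.2830 | 0.2667 |
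| 7 | 2.3291 | 1.5291 | 0.1375 | 0.2549 | 0.2286 |
| 8 | 2.4291 | 1.6291 | 0.0375 | 0.2327 | 0.2000 |

The three terms of the minimum give (2), the case $c=0$ of (3), and the case $c=1$ of (3). The cases $c\geqslant2$ follow by induction, since $\beta(m,c-1)-\beta(m,c)\leqslant\delta_2<1/2$.

**The optimal solution.** Let $\mathrm{opt}$ be the length of a shortest Steiner tree. We may assume that all its leaves are terminals, so it decomposes into stars. Split each star of rank $k$ into $\lceil k/K\rceil$ stars of rank at most $K$ that share only the edge to $r_0$. This gives a solution $OPT$. Alternatively, turn every link of the shortest tree into a star of rank 1, which at most doubles the length. For stars of rank 1, potential and length agree. Hence
$$|OPT|\leqslant\Big(1+\frac1K\Big)\mathrm{opt},\qquad \#OPT\cdot\eta\leqslant\frac2K\,\mathrm{opt}.\tag{4}$$

For terminals $u\neq v$ let $z(uv)$ be the largest price on the path from $u$ to $v$ in $A$. For $\theta\geqslant0$ let $A_\theta:=\{a\in A\mid d(a)\leqslant\theta\}$. Thus $z(uv)\leqslant\theta$ holds exactly if $A_\theta$ connects $u$ and $v$.

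For each $s\in OPT$, list its terminals in any order. Join each terminal except the first to an earlier one that minimizes $z$. This gives a tree $B(s)$ of $m(s)$ artificial edges. For $C\subseteq OPT$ put $B(C):=\bigcup_{s\in C}B(s)$. Then $B:=B(OPT)$ is a spanning tree on $R$. We regard $A$ and $B$ as disjoint, allowing parallel edges.

Let $\kappa(X)$ denote the number of components of $(R,X)$, and define
$$\Delta(C):=\int_0^\infty\big(\kappa(A_\theta)-\kappa(A_\theta\cup B(C))\big)\,d\theta .$$
The integrand is the rank of $B(C)$ in the graphic matroid with $A_\theta$ contracted, so $\Delta$ is submodular. Moreover,
$$\Delta(\emptyset)=0,\qquad\Delta(OPT)=d(A),\qquad \Delta(\{s\})=z(B(s)).\tag{5}$$
For the second equation, note that $\kappa(A_\theta)-1$ links have price above $\theta$. For the third, the edge chosen by a terminal of $s$ has $z>\theta$ exactly if no earlier terminal of $s$ lies in the same component of $A_\theta$. So the integrand counts the edges of $B(s)$ with $z>\theta$.

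**Exchanges.** Let $Y\subseteq B$ and $F\subseteq A$. A *matching* of $(Y,F)$ is a bijection $\pi\colon Y\to F$ such that $\pi(b)$ lies on the path in $A$ between the ends of $b$, for all $b\in Y$. The *loss* of the pair is
$$\ell(Y,F):=z(Y)-d(F).$$
It is nonnegative whenever a matching exists.

We call $(Y,F)$ *odd* if it has an odd number of matchings. In particular, $(\emptyset,\emptyset)$ is odd. Over $GF(2)$, the incidence vector of $b$ is the sum of the incidence vectors of the links on its path. If $\#Y=\#F$, the parity of the number of matchings is therefore the $(Y,F)$-minor of the matrix that expresses $B$ in the basis $A$. Hence $(Y,F)$ is odd if and only if $(A\setminus F)\cup Y$ is a spanning tree. For example, $(B,A)$ is odd.

**Lemma 3.2**
*Let $C\subseteq OPT$ with $\#C\leqslant K^2$, and let $(Y,F)$ be odd with $Y\subseteq B(C)$. Then*
$$\operatorname{bon}(F)\leqslant\Phi(C)+\eta-\Delta(C)+\ell(Y,F).$$

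*Proof.* Start with the forest $B(C)$ and scan $A\setminus F$ in order of nondecreasing price. Keep a link if it joins two components, and discard it otherwise. As $(A\setminus F)\cup Y$ is connected, the result is a spanning tree. Let $D$ be the set of discarded links.

Fix $\theta$ and put $L:=A_\theta\setminus F$. There are $\kappa(L)-1-\#F$ links of price above $\theta$ in $A\setminus F$, and $\kappa(L\cup B(C))-1$ of them are kept. Thus
$$\#\{a\in D\mid d(a)>\theta\}=\kappa(L)-\kappa(L\cup B(C))-\#F .$$
Let $N:=\{b\in Y\mid z(b)\leqslant\theta\}$. Choose $P\subseteq B(C)$ of size $\kappa(A_\theta)-\kappa(A_\theta\cup B(C))$ such that $A_\theta\cup P$ is a forest. The set $L\cup N$ is a forest because it is contained in $(A\setminus F)\cup Y$, and each of its edges lies inside a component of $A_\theta$. Hence $N$ and $P$ are disjoint and $L\cup N\cup P$ is a forest. Since $\#F=\#Y$, we get
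$$\#\{a\in D\mid d(a)>\theta\}\geqslant\#P+\#N-\#F=\#P-\#\{b\in Y\mid z(b)>\theta\}.$$
Integration over $\theta$ gives $d(D)\geqslant\Delta(C)-z(Y)$.

The links of a star $s$ and the edges of $B(s)$ form trees on the same terminals. So adding $C$ and deleting $D\cup F$ is a move. It decreases the potential by at least $d(D)+d(F)+\operatorname{bon}(F)-\Phi(C)$. This is at most $\eta$, because the algorithm has stopped. □

**Slacks.** Consider the vectors $y\in\mathbb R^{OPT}$ with $y(C)\leqslant\Delta(C)$ for all $C$ and $y(OPT)=\Delta(OPT)$. They form the base polytope of the submodular function $\Delta$, which is compact and nonempty [4]. Choose $y$ in this polytope so that the *slacks*
$$\sigma(s):=\Phi(s)+\eta-y(s)$$
have the least sum of squares. This is a shifted form of Fujishige's lexicographically optimal base [5].

The function $g(C):=\Delta(C)-y(C)$ is nonnegative and submodular. Put $e(s):=g(\{s\})$. Equations (5) and Lemma 3.2 with $C=\{s\}$ and $Y=F=\emptyset$ give
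$$z(B(s))\leqslant\Phi(s)+\eta,\qquad 0\leqslant e(s)\leqslant\sigma(s),\qquad \ell(B,A)=\sum_{s\in OPT}e(s).\tag{6}$$
Under the hypotheses of Lemma 3.2 we also have
$$\operatorname{bon}(F)\leqslant\sigma(C)-g(C)+\ell(Y,F).\tag{7}$$
For $C\neq\emptyset$ this follows from the lemma, and for $C=\emptyset$ both sides vanish.

Let $\prec_1$ and $\prec_2$ be two linear orders of $OPT$ by nonincreasing slack that break all ties in opposite ways. Let $\gamma_i(s)$ be the minimum of $g(C)$ over all sets $C$ whose first element in $\prec_i$ is $s$. Clearly $\gamma_i(s)\leqslant e(s)$.

**Lemma 3.3**
*For every $s\in OPT$ we have $\gamma_1(s)+\gamma_2(s)\geqslant e(s)$.*

*Proof.* Let $U:=\{u\in OPT\mid\sigma(u)\geqslant\sigma(s)\}$. We first show that $g(U)=0$. This is clear if $U=OPT$. Otherwise take $u\in U$ and $v\notin U$. Shifting a small amount from $y(v)$ to $y(u)$ would decrease the sum of squares. So there must be a set $C_{uv}$ with $g(C_{uv})=0$ that contains $u$ but not $v$. Since $g$ is nonnegative and submodular, the sets on which it vanishes are closed under union and intersection. Thus $g$ vanishes on $U=\bigcup_u\bigcap_vC_{uv}$.

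Let $C_i$ attain $\gamma_i(s)$. Then
$$g(C_i\cap U)\leqslant g(C_i)+g(U)-g(C_i\cup U)\leqslant\gamma_i(s).$$
All stars in $C_i\cap U$ have the same slack as $s$. Since ties are broken in opposite ways, $C_1\cap U$ and $C_2\cap U$ intersect in $\{s\}$. Submodularity and nonnegativity give $g(C_1\cap U)+g(C_2\cap U)\geqslant g(\{s\})$. □

**Fans.** A *family* $\mathcal F$ consists of one subset of $A(t)$ for each of some stars $t\in ALG$. We write $t\in\mathcal F$ for these stars. When we speak of matchings, oddness, loss or bonus, we identify $\mathcal F$ with the union of its members.

Let $Q\subseteq B$. A matching $\pi$ of $(Y,\mathcal F)$ *hits* a member of $\mathcal F$ if it maps some edge of $Q\cap Y$ into that member. We call $(Y,\mathcal F)$ a *$Q$-fan* if the number of matchings that hit every member is odd.

**Lemma 3.4**

(a) *If $(Y,\mathcal F)$ is odd and $Q\subseteq Y$, then there is a $Q$-fan $(Y',\mathcal F')$ with $Q\subseteq Y'\subseteq Y$ and $\mathcal F'\subseteq\mathcal F$ such that $(Y\setminus Y',\mathcal F\setminus\mathcal F')$ is odd.*

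*Now let $(Y,\mathcal F)$ be a $Q$-fan.*

(b) *For every $\mathcal F'\subseteq\mathcal F$ there is $Y'\subseteq Y$ such that $(Y',\mathcal F')$ and $(Y\setminus Y',\mathcal F\setminus\mathcal F')$ are $Q$-fans.*

(c) *For every $Y^\circ\subseteq Y\setminus Q$ there is $F^\circ\subseteq\bigcup\mathcal F$ such that $(Y^\circ,F^\circ)$ is odd and $\big(Y\setminus Y^\circ,(X\setminus F^\circ)_{X\in\mathcal F}\big)$ is a $Q$-fan.*

(d) *There are $\mathcal F'\subseteq\mathcal F$ and $Y'$ with $Q\cap Y\subseteq Y'\subseteq Y$ such that $(Y',\mathcal F')$ and $(Y\setminus Y',\mathcal F\setminus\mathcal F')$ are odd.*

*Proof.* In each part we divide an odd number of matchings into classes. The size of each class is a product of two numbers, so for some class both factors are odd.

(a) Classify all matchings $\pi$ by the family $\mathcal F'$ of members that are hit and by $Y':=\pi^{-1}(\bigcup\mathcal F')\supseteq Q$. The first factor counts the matchings of $(Y',\mathcal F')$ that hit every member. The second counts all matchings of the complementary pair.

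(b) Classify the matchings that hit every member by $Y':=\pi^{-1}(\bigcup\mathcal F')$. The factors count the matchings of the two pairs that hit all their members.

(c) Classify the matchings that hit every member by $F^\circ:=\pi(Y^\circ)$. As $Y^\circ\cap Q=\emptyset$, the restriction to $Y^\circ$ is an arbitrary matching of $(Y^\circ,F^\circ)$, and the rest has to hit every set $X\setminus F^\circ$.

(d) For $\mathcal F'\subseteq\mathcal F$ let $n(\mathcal F')$ be the number of matchings of $(Y,\mathcal F)$ that hit no member outside $\mathcal F'$. A matching that misses exactly $j$ members contributes $2^j$ to $\sum_{\mathcal F'}n(\mathcal F')$. So this sum is odd, and some $n(\mathcal F')$ is odd. Classify the matchings it counts by $Y':=\pi^{-1}(\bigcup\mathcal F')\supseteq Q\cap Y$. The factors count all matchings of the two pairs. □

For an edge $b\in B(s)$ we write $\sigma(b):=\sigma(s)$. The advantage of a fan is that the slack of the star containing $Q$ is paid only once.

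**Lemma 3.5**
*Let $Q\subseteq B(s)$, and let $(Y,\mathcal F)$ be a $Q$-fan with $\#Y\leqslant K^2$. Then*
$$\operatorname{bon}(\mathcal F)\leqslant\sigma(s)-g(C)+\sigma(Y\setminus Q)+\ell(Y,\mathcal F)$$
*for a set $C$ that consists of $s$ and some stars with an edge in $Y\setminus Q$.*

*Proof.* Take the two odd pairs from Lemma 3.4(d). Let $C$ consist of $s$ and the stars with an edge in $Y'\setminus Q$. Let $C'$ consist of the stars with an edge in $Y\setminus Y'$. Either $Y$ is empty or it contains an edge of $Q$, so both sets have at most $K^2$ elements. Apply (7) to the first pair with $C$ and to the second with $C'$, and add the results. Bonuses and losses add up, and $g(C')\geqslant0$. Since slacks are nonnegative and $Y\setminus Y'$ avoids $Q$, we have $\sigma(C)+\sigma(C')\leqslant\sigma(s)+\sigma(Y\setminus Q)$. □

We can now bound the deficit in (1).

**Lemma 3.6**
$$W\leqslant\sum_{s\in OPT}\Big(3\sigma(s)+\min\Big\{m(s)\,\sigma(s),\ \frac{\Phi(s)+\eta}2\Big\}\Big).$$

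*Proof.* Call a star $s\in OPT$ and the edges of $B(s)$ *light* if $m(s)\sigma(s)\leqslant(\Phi(s)+\eta)/2$, and *heavy* otherwise. Fix $i\in\{1,2\}$. We process first the heavy stars in any order, and then the light stars in the order $\prec_i$.

We maintain an odd pair, initially $(B,(A(t))_{t\in ALG})$. When $s$ is processed, let $Q$ be the set of edges of $B(s)$ still in the pair. If $Q\neq\emptyset$, we remove a $Q$-fan containing $Q$ by Lemma 3.4(a). In the end no edge of $B$ is left, and hence no link. So the removed fans partition both $B$ and $ALG$.

Consider the fan $(Y,\mathcal F)$ removed for $s$, and let $\ell$ be its loss. We have $\#\mathcal F\leqslant\#Q\leqslant K$, so $\#Y\leqslant K^2$. All edges of $Y\setminus Q$ belong to stars that are processed after $s$.

*Case 1: $s$ is light.* Then the stars with an edge in $Y\setminus Q$ are light and follow $s$ in $\prec_i$. Their slacks are at most $\sigma(s)$, and the set $C$ in Lemma 3.5 satisfies $g(C)\geqslant\gamma_i(s)$. Therefore
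$$\sum_{t\in\mathcal F}\beta_{m(t)}w(t)\leqslant\sigma(s)-\gamma_i(s)+\sigma(Y\setminus Q)+\ell.\tag{8}$$
For $x\in[0,1]$ let $\mathcal F_x$ be the subfamily of those $t$ with $(m(t)-1)x\leqslant1$. Lemma 3.4(b) gives a $Q$-fan $(Y_x,\mathcal F_x)$. Its loss is at most $\ell$, because the complementary fan has nonnegative loss. Some matching hits every member of $\mathcal F_x$, so $\#(Y_x\setminus Q)\leqslant\sum_{t\in\mathcal F_x}(m(t)-1)$. By Lemma 3.5,
$$\sum_{t\in\mathcal F_x}\beta_{m(t)}w(t)\leqslant\sigma(s)-\gamma_i(s)+\sigma(s)\sum_{t\in\mathcal F_x}(m(t)-1)+\ell .$$
Integrate this over $x\in[0,1]$. A star of rank $m\geqslant2$ belongs to $\mathcal F_x$ on an interval of length $1/(m-1)$, and stars of rank 1 contribute to neither sum. So the term containing the sum on the right integrates to at most $\sigma(s)\,\#\mathcal F\leqslant\sigma(Q)$. Adding (8) and using (2), we obtain
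$$\sum_{t\in\mathcal F}h_{m(t)}w(t)\leqslant2\big(\sigma(s)-\gamma_i(s)\big)+\sigma(Y)+2\ell.\tag{9}$$

*Case 2: $s$ is heavy.* Let $Y_{\rm h}\supseteq Q$ and $Y_{\rm l}$ be the sets of heavy and of light edges of $Y$. Apply Lemma 3.4(c) with $Y^\circ:=Y_{\rm h}\setminus Q$, and put $c_t:=\#(A(t)\cap F^\circ)$. The resulting fan has edge set $Q\cup Y_{\rm l}$. Its members are nonempty, so $c_t<m(t)$. Its loss is at most $\ell$, because $(Y^\circ,F^\circ)$ has a matching. By Lemma 3.5,
$$\sum_{t\in\mathcal F}\beta(m(t),c_t)\,w(t)\leqslant\sigma(s)+\sigma(Y_{\rm l})+\ell .$$
Combine a matching of $(Y^\circ,F^\circ)$ with a matching of the resulting fan that hits every member. For each $t\in\mathcal F$, at least $c_t+1$ heavy edges are then matched into $A(t)$. Every link of $t$ has price at least $(1+\delta_{m(t)})w(t)$, so
$$\sum_{t\in\mathcal F}(c_t+1)(1+\delta_{m(t)})\,w(t)\leqslant z(Y_{\rm h}).$$
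By (3) and $\ell\geqslant0$, the last two inequalities imply
$$\sum_{t\in\mathcal F}h_{m(t)}w(t)\leqslant\sigma(s)+\sigma(Y_{\rm l})+\tfrac12z(Y_{\rm h})+2\ell.\tag{10}$$

Now sum (9) and (10) over all fans. The edges of a light star $s$ contribute $m(s)\sigma(s)$ in total. By (6), the edges of a heavy star $s$ contribute at most $(\Phi(s)+\eta)/2$, and the losses of the fans add up to $\sum_se(s)$. For a star with $Q=\emptyset$ we may add the nonnegative term $2(\sigma(s)-\gamma_i(s))$ or $\sigma(s)$, respectively. This yields
$$W\leqslant\sum_{s\text{ light}}\Big(2\sigma(s)-2\gamma_i(s)+2e(s)+m(s)\sigma(s)\Big)+\sum_{s\text{ heavy}}\Big(\sigma(s)+2e(s)+\frac{\Phi(s)+\eta}2\Big).$$
Average over $i=1,2$. The claim follows from Lemma 3.3 and $e(s)\leqslant\sigma(s)$. □

*Proof of Theorem 3.1.* We have $d(A)=y(OPT)=\sum_s(\Phi(s)+\eta-\sigma(s))$. So (1) and Lemma 3.6 give
$$|ALG|\leqslant\sum_{s\in OPT}\Big(\Phi(s)+\eta-\frac{16}{25}\sigma(s)+\frac3{25}\min\Big\{m(s)\sigma(s),\frac{\Phi(s)+\eta}2\Big\}\Big).$$
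Consider a star $s$ of rank $k$. If $k\leqslant5$, we bound the minimum by its first term. If $k\geqslant6$, we bound it by the convex combination of its terms with weights $16/(3k)$ and $1-16/(3k)$. In both cases the summand is at most $\alpha_k(\Phi(s)+\eta)$, where
$$\alpha_k:=1\quad(k\leqslant5),\qquad\alpha_k:=1.06-\frac{0.32}k\quad(k\geqslant6).$$
Since $w(s)\leqslant|s|/(k+1)$, we have
$$\alpha_k\Phi(s)\leqslant\frac{\psi(k)}{k+1}\,|s|,\qquad\text{where}\quad\psi(k):=\alpha_k\,(k+f(k)).$$
The first values, rounded up to four decimals, are as follows.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $\psi(k)/(k+1)$ | 1 | 1.1440 | 1.1783 | 1.1839 | 1.1803 | 1.1814 | 1.1828 | 1.1820 |

For $k\geqslant8$ we have $\psi(k)=1.06\,(k+f(k))-0.32-0.32f(k)/k$ and $f(k)/k\leqslant f(8)/8<0.31$. Hence
$$\psi(k+1)-\psi(k)\leqslant1.06\,(1+\delta_9)+\frac{0.32\,f(k)}{k(k+1)}<1.17 .$$
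Thus $\psi(k)\leqslant1.1839\,(k+1)$ for all $k$. With (4) we conclude
$$|ALG|\leqslant1.1839\,|OPT|+1.06\cdot\#OPT\cdot\eta\leqslant\Big(1.1839+\frac4K\Big)\mathrm{opt}.\qquad\square$$

## 4 Tightness

**Theorem 4.1**
*For every $K\geqslant4$, the performance ratio of* `Local-Stars` *is at least $1.1839$, even in uniformly quasi-bipartite graphs.*

*Proof.* We adapt the set cover instance with singletons from [9, Section 6]. There are five terminals $r_0,\dots,r_4$. A non-terminal $v$ is joined to all of them by edges of length 1. For $j=1,\dots,4$, a non-terminal $u_j$ is joined to $r_0$ and $r_j$ by edges of length $\lambda:=(4+f(4))/8<1$.

The algorithm starts with the four stars at $u_1,\dots,u_4$, each of potential $2\lambda$. A star of rank $m\leqslant4$ at $v$ has potential $m+f(m)\geqslant2\lambda m$, because $f(m)/m$ decreases. The ranks in any solution add up to 4, so every solution has potential at least $8\lambda$. Hence no move is made, and the output has length $8\lambda=5.9195$. The full star at $v$ has length 5. □

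## 5 Running Time

**Theorem 5.1**
*On a graph with $n$ vertices,* `Local-Stars` *uses $n^{O(K^3)}$ arithmetic operations on numbers of polynomial size.*

*Proof.* After the subdivision there are $O(n^2)$ vertices. The initial solution is a minimum spanning tree in the multigraph on $R$ whose edges are the stars of rank 1.

If its potential is zero, no move is made. Otherwise every move decreases the potential by more than a $1/(K\cdot\#R)$ fraction of its initial value. So there are at most $K\cdot\#R$ moves.

There are $n^{O(K)}$ stars of rank at most $K$. A move adds at most $K^2$ of them and deletes as many links as it adds, that is, at most $K^3$. All moves can therefore be listed and evaluated with $n^{O(K^3)}$ operations. Every potential is a sum of polynomially many edge lengths, each multiplied by one of the rational constants $f(1),\dots,f(K)$. □

## 6 Concluding Remarks

Unless P = NP, Theorems 3.1 and 5.1 rule out hardness factors above $1.1839$ for reductions that produce quasi-bipartite instances, whether uniform or not.

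In the instance of Theorem 4.1 the initial solution minimizes the potential globally. Larger moves alone therefore cannot improve the ratio. A stronger form of Lemma 3.6, for example with a smaller coefficient of $\sigma(s)$ in place of 3, would permit a smaller potential.

Our proof compares the algorithm with an integral solution, so it does not improve the bound $73/60$ of [2, 6] on the integrality gap of the hypergraphic relaxation. We also do not know whether the ratio $1.184$ can be reached with a running time close to that of the greedy algorithm of [8].
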